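\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\ut}{\boldsymbol{u}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Approximation for Fair Influence Maximization\\
under Maximin Constraint in Fixed-Parameter Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair Influence Maximization (FIM) under the maximin constraint asks for $k$ seeds that maximize the influenced fraction of the worst-off of $m$ groups in a network with $n$ nodes.
The best ratio one can hope for is $1-1/e$.
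Known algorithms approach it only if the groups are disconnected, if the budget is much larger than $m$, or if time $n^{m\cdot\mathrm{poly}(1/\eps)}$ is spent on enumerating seeds.
We remove these restrictions.
For every group structure and every budget, we obtain a $(1-1/e-\eps)$ approximation in time
$2^{O(m\eps^{-4}\log^3(m/\eps))}\cdot\tilde O(\kappa k(n+|E|))$.
Here $\tilde O(k(n+|E|))$ is the time of the IMM algorithm for ordinary influence maximization, and $\kappa$ is a sampling factor that equals $1$ unless a single seed gives some group more than the maximin optimum.
The parameter $m$ can be replaced by the largest number of groups in one connected cluster.
The algorithm learns a fractional description of the optimal seeds, and it only has to guess the few moments at which this description is noticeably wrong.
Under the Exponential Time Hypothesis, the dependence on $m$ is optimal up to logarithmic factors in the exponent.
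\end{abstract}

\section{Introduction}

Influence maximization (IM) chooses $k$ seeds in a social network so that a cascade reaches as many nodes as possible~\citep{kempe}.
Reverse influence sampling achieves the ratio $1-1/e-\eps$ in time $O(k(n+|E|)\eps^{-2}\log n)$~\citep{imm}, following~\cite{borgs}, and recent work removes the factor $k$~\citep{seddighin,zhang}.
A large total spread can still leave a whole demographic group uninformed.
The maximin constraint~\citep{tsang} therefore evaluates a seed set by the influenced fraction of its worst-off group.

Our starting point is the work of \cite{rui}, who seek a maximin algorithm that scales like IMM when the number $m$ of groups is small.
They compute one greedy seed list for each group and then merge the lists.
One merging rule achieves $1-1/e-\eps$ if no edge joins two groups.
The other applies to all networks, but achieves only about $\frac1m(1-1/e-\eps)$.

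Better ratios are known from multiobjective submodular maximization.
\cite{cvz} achieve $1-1/e-\eps$ by trying all choices for the most valuable elements of the optimum, which takes time $n^{O(m/\eps^3)}$.
The deterministic algorithms of \cite{orlin} for two objectives and of \cite{udwani} for $m$ objectives take time $n^{1+1/\eps}$ and $kn^{m/\eps^4}$, respectively.
Enumeration can be avoided if the budget is so large that many seeds can be set aside for each group.
\cite{udwani} and \cite{tsang} do this for $m=o(k/\log^3k)$, and \cite{spaeh} do it for $k=\Omega(m\eps^{-3}\log m)$.
\cite{becker} relax the problem by allowing a lottery over seed sets.
For explicit set systems, \cite{inamdar} give parameterized approximation schemes under sparsity assumptions such as bounded frequency.
If $m$ is unrestricted, no positive ratio is possible in polynomial time unless $\mathrm{P}=\mathrm{NP}$~\citep{krause}.

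In summary, every algorithm we know of that attains $1-1/e-\eps$ for all budgets and all networks has a running time whose exponent of $n$ grows with $m$ and $1/\eps$.
The obstacle is that, with a moderate budget, one seed can carry a large share of a group's utility.
Randomized rounding is then unreliable, and there are no spare seeds with which to repair it.

In this paper, we show that seeds never need to be enumerated.
Each group keeps a \emph{plan}, which predicts what each of the $k$ optimal seeds contributes to that group.
We try to select real seeds that meet all plans together.
When this fails, we revise the plans and move them closer to the truth.
Most revisions can be computed from the failure itself.
Only $O(m\eps^{-4}\log^2(2m))$ of them depend on the unknown optimum, and each is described by $O(\log(mk/\eps))$ bits, so we can try all possibilities.

Our contributions are the following.
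\begin{itemize}
\item We give a $(1-1/e-\eps)$ approximation for maximin FIM, for every budget, group structure and triggering model (Theorem~\ref{thm:main}).
Up to logarithms, its running time is that of IMM multiplied by a sampling factor $\kappa$ and by $2^{O(w\eps^{-4}\log^3(w/\eps))}$, where $w\le m$ is the largest number of groups in a connected cluster.
The disconnected setting of \cite{rui} is the case $w=1$.

\item The core is a deterministic algorithm for $m$ arbitrary weighted coverage functions (Theorem~\ref{thm:cover}).
It shows that Fair Maximum Coverage~\citep{inamdar} has a fixed-parameter $(1-1/e-\eps)$ approximation on all set systems, with the number of colors as the only parameter.
For fixed $\eps$, the time is polynomial up to $m=O(\log n/(\log\log n)^3)$, whereas the earlier algorithms for all budgets need constant $m$.

\item We show that the exponential dependence on $m$ is necessary under the Exponential Time Hypothesis, even if $k>m$ and a vanishing fraction of the edges cross between groups.
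We also show that sampling-based algorithms cannot avoid the factor $\kappa$ (Section~\ref{sec:lower}).
\end{itemize}

Several ingredients are classical.
Our revision step is the relaxation method of \cite{agmon}, whose analysis also gives the perceptron mistake bound.
Replacing an unknown object by a model that passes the relevant tests is the idea behind weak regularity~\citep{fk,ttv}.
Guessing a short sequence of violated constraints is familiar from clustering~\citep{bhi,abbasi}.
Our seed selection uses pessimistic estimators in the manner of \cite{raghavan} and \cite{young}.
What we add is a model of the optimum whose mistake bound does not depend on the network, together with a selection rule under which only large mistakes must be guessed.

\section{Preliminaries}

A network is a directed graph $G=(V,E)$ with $n\ge2$ nodes.
The nodes are partitioned into groups $V_c$, $c\in\cC$, where $|\cC|=m$.
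Following \cite{rui}, $\rho$ denotes the fraction of edges that join different groups.
Call two groups adjacent if an edge joins them in either direction, and call the connected components of this relation \emph{clusters}.
Let $w$ be the largest number of groups in a cluster.
Then $w\le\min\{m,1+\rho|E|\}$.
Running times count arithmetic operations, including exponentials, at unit cost.

\subsection{Diffusion Model}
In the triggering model~\citep{kempe}, every node $v$ independently draws a subset of its in-neighbors, and the edges from this subset to $v$ become \emph{live}.
A seed set $S$ activates the nodes that it reaches along live edges.
The Independent Cascade (IC) model, in which edges are live independently, is a special case, as is the Linear Threshold model.
We assume that one draw at $v$ takes time $O(1+d^-(v))$, where $d^-(v)$ is the in-degree.
The utility $\ut_c(S)$ is the expected fraction of $V_c$ that $S$ activates.

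\subsection{Maximin Constraint}
\begin{definition}
(Maximin Objective) Let $\Phi(S)=\min_{c\in\cC}\ut_c(S)$.
Given a budget $1\le k\le n$, the goal is to approximate $\OPT=\max_{|S|\le k}\Phi(S)$.
\end{definition}
We assume $\OPT>0$, since otherwise every seed set is optimal.
The cost of sampling depends on
\[
\kappa=\max\Big\{1,\ \max_{c\in\cC,\,v\in V}\ut_c(\{v\})/\OPT\Big\}.
\]
The algorithm does not need to know $\kappa$.
For one group, $\kappa=1$.
If $k\ge m$, then seeding each group once shows that $\OPT\ge1/n$, so $\kappa\le n$.

\subsection{Reverse Reachable Sets}
A reverse reachable (RR) set for group $c$ consists of the nodes that reach a uniformly random node of $V_c$ along live edges.
Such a set $R$ satisfies $\Pr[R\cap S\ne\varnothing]=\ut_c(S)$, and it can be generated in time $O(\sum_{v\in R}(1+d^-(v)))$~\citep{borgs,imm}.
Sampling thus leads to the following problem.

\begin{definition}
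(Coverage Instance) Each group $c$ has a finite multiset $\cR_c$ of nonempty subsets of $V$, with weights $\mu(R)>0$.
Let $f_c(S)$ be the total weight of the sets in $\cR_c$ that meet $S$.
The instance is \emph{feasible} for budget $k$ if some set $O$ with $|O|\le k$ has $f_c(O)\ge1$ for all $c$.
Its size is $L=n+\sum_c\sum_{R\in\cR_c}|R|$.
\end{definition}
Different targets for different groups are obtained by scaling the weights.
For functions $g,g':\cR_c\to\mathbb R$, we write $\int g=\sum_{R\in\cR_c}\mu(R)g(R)$ and $\ip{g}{g'}=\int gg'$.
Let $\chi_S(R)$ be $1$ if $R$ meets $S$ and $0$ otherwise, and let $\chi_v=\chi_{\{v\}}$.
Thus $f_c(S)=\int\chi_S$.

\section{Method}

Sections~\ref{sec:inner} and~\ref{sec:across} describe the two steps of our algorithm for coverage instances.
Section~\ref{sec:large} handles large budgets, and Section~\ref{sec:network} returns to networks.
Until then, we fix $0<\eps\le1/10$ and set
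\[
\lambda=\frac{\ln(2m)}{\eps},\qquad
\delta=\frac{\eps}{2\lambda},\qquad
M=\Big\lceil\frac{6m}{\delta^2}\Big\rceil=O\big(m\eps^{-4}\log^2(2m)\big).
\]
For a feasible instance, we fix a witness $O=\{o_1,\dots,o_k\}$, repeating nodes if necessary.
It is used only in the analysis.

\subsection{Inner-group Planning}\label{sec:inner}

\begin{definition}
(Plan) A plan for group $c$ consists of numbers $a^c_1,\dots,a^c_k\ge0$ with sum $1$ and functions $q^c_1,\dots,q^c_k:\cR_c\to[0,\infty)$.
We write $Q^c=\sum_jq^c_j$.
A joint plan $x$ contains one plan for each group.
\end{definition}

The number $a^c_j$ is the share of the target that the $j$-th seed should deliver, and $q^c_j$ predicts which RR sets this share comes from.
We do not require $\int q^c_j=a^c_j$.
Any part of the share that has no predicted location is treated as overlapping with nothing.
A plan therefore only needs to learn where seeds overlap, and this is why our bounds do not depend on the number or total weight of the RR sets.

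Joint plans form a closed convex set $\cX$ in the Euclidean space with norm
\[
\|x\|^2=\sum_{c}\sum_j\big((a^c_j)^2+\ip{q^c_j}{q^c_j}\big).
\]
To project onto $\cX$, one replaces negative values of each $q^c_j$ by zero and projects each vector $a^c$ onto the simplex.
The \emph{initial plan} has $a^c_j=1/k$ and $q^c_j=0$.
With $O_j=\{o_1,\dots,o_j\}$, the \emph{ideal plan} $x^*\in\cX$ is given by
\[
q^{*c}_j=\frac{\chi_{O_j}-\chi_{O_{j-1}}}{f_c(O)},\qquad a^{*c}_j=\int q^{*c}_j .
\]
Since $f_c(O)\ge1$, it satisfies
\begin{equation}\label{eq:ideal}
0\le q^{*c}_j\le\chi_{o_j},\qquad Q^{*c}\le1,\qquad \int Q^{*c}=1 .
\end{equation}

Plans change through one operation.
For a vector $t\neq0$ and a number $\eta>0$, \textsc{Revise}$(t,\eta)$ replaces $x$ by the projection of $x-\eta t/\|t\|^2$ onto $\cX$.
We call the revision \emph{valid} if $\ip{t}{x-x^*}\ge\eta$, and we call $\eta^2/\|t\|^2$ its \emph{progress}.

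\begin{lemma}\label{lem:progress}
Any sequence of valid revisions that starts from the initial plan has total progress at most $2m$.
\end{lemma}
\begin{proof}
For each group, $\sum_j(a^{*c}_j-1/k)^2=\sum_j(a^{*c}_j)^2-1/k\le1$, and Eq.~\eqref{eq:ideal} gives $\sum_j\int(q^{*c}_j)^2\le\int Q^{*c}=1$.
Hence $\|x-x^*\|^2\le2m$ initially.
For a valid revision,
\[
\Big\|x-\frac{\eta t}{\|t\|^2}-x^*\Big\|^2
=\|x-x^*\|^2-\frac{2\eta\ip{t}{x-x^*}}{\|t\|^2}+\frac{\eta^2}{\|t\|^2}
\le\|x-x^*\|^2-\frac{\eta^2}{\|t\|^2}.
\]
Projection onto $\cX$ does not increase the distance to $x^*$, which proves the claim.
\end{proof}

Each group can check on its own whether its plan predicts too much overlap.
Let $h(y)=y-1+e^{-y}$, and define the \emph{overlap} of group $c$ as $\Lambda_c(x)=\int h(Q^c)$.
The function $h$ is convex, with $h(0)=0$ and $h(1)=1/e$.
Moreover,
\begin{equation}\label{eq:h}
(1-e^{-y})^2\le2h(y)\qquad\text{for all }y\ge0,
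\end{equation}
because both sides vanish at $0$ and their derivatives are $2(1-e^{-y})e^{-y}$ and $2(1-e^{-y})$.
In our inner product, the gradient $\nabla\Lambda_c(x)$ equals $1-e^{-Q^c}$ in each of the components $q^c_1,\dots,q^c_k$ and is zero elsewhere.

\begin{lemma}\label{lem:overlap}
If $\eta=\Lambda_c(x)-1/e$ exceeds $\eps$, then \textsc{Revise}$(\nabla\Lambda_c(x),\eta)$ is valid and has progress at least $\eps^2/k$.
\end{lemma}
\begin{proof}
Convexity gives $h(y)\le y/e$ on $[0,1]$, so $\Lambda_c(x^*)\le1/e$ by Eq.~\eqref{eq:ideal}.
Since $\Lambda_c$ is convex,
$\ip{\nabla\Lambda_c(x)}{x-x^*}\ge\Lambda_c(x)-\Lambda_c(x^*)\ge\eta$.
By Eq.~\eqref{eq:h}, $\|\nabla\Lambda_c(x)\|^2\le2k(\eta+1/e)$.
The progress is therefore at least
\[
\frac{\eta^2}{2k(\eta+1/e)}\ge\frac{\eps^2}{2k(\eps+1/e)}\ge\frac{\eps^2}{k}.\qedhere
\]
\end{proof}

We call $x$ \emph{admissible} if $\Lambda_c(x)\le1/e+\eps$ for all $c$.

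\subsection{Across-group Selection}\label{sec:across}

Given an admissible joint plan, we select seeds $s_1,\dots,s_k$ in order, allowing repetitions.
Let $S_j=\{s_1,\dots,s_j\}$ and $Q^c_{>j}=\sum_{l>j}q^c_l$.
At step $j$, group $c$ weighs its RR sets by
\[
\varphi^c_j=(1-\chi_{S_{j-1}})\,e^{-Q^c_{>j}}\in[0,1].
\]
It thus ignores sets that are already covered and discounts sets that it expects later seeds to cover.
The \emph{gain} of a node $v$ and the \emph{demand} of the group are
\[
g^c_j(v)=\ip{\chi_v}{\varphi^c_j},\qquad
d^c_j=a^c_j-\ip{q^c_j}{1-\varphi^c_j}.
\]
Let $t^c_j$ be the vector that equals $1$ in component $a^c_j$, equals $-(1-\varphi^c_j)$ in component $q^c_j$, and is zero elsewhere.
Then $d^c_j=\ip{t^c_j}{x}$.
The groups in $A_j=\{c:f_c(S_{j-1})<1\}$ are called \emph{active} at step $j$.

The next lemma shows that meeting the demands is enough, and that $o_j$ meets the $j$-th demand up to the error $\ip{t^c_j}{x-x^*}$.

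\begin{lemma}\label{lem:demand}
Let $x$ be admissible. For any choice of seeds, any group $c$ and any step $j$:
\begin{enumerate}
\item[(i)] $f_c(S_k)\ge1-1/e-\eps-\sum_{l=1}^k\big(d^c_l-g^c_l(s_l)\big)$;
\item[(ii)] $0\le\ip{t^c_j}{x^*}\le g^c_j(o_j)$;
\item[(iii)] $\|t^c_j\|^2\le3$ if $c\in A_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We omit the superscript $c$.

(i) Define
\[
H_j=\sum_{l>j}a_l+\int\Big(1-(1-\chi_{S_j})e^{-Q_{>j}}-Q_{>j}\Big).
\]
Then $H_0=1-\Lambda_c(x)\ge1-1/e-\eps$ and $H_k=f_c(S_k)$.
We have
$(1-\chi_{S_j})e^{-Q_{>j}}=\varphi_j(1-\chi_{s_j})$ and
$(1-\chi_{S_{j-1}})e^{-Q_{>j-1}}=\varphi_je^{-q_j}$.
Using $e^{-q_j}\ge1-q_j$, we obtain
\begin{align*}
H_j-H_{j-1}&=-a_j+\int\big(\varphi_je^{-q_j}-\varphi_j(1-\chi_{s_j})+q_j\big)\\
&\ge-a_j+\ip{\chi_{s_j}}{\varphi_j}+\ip{q_j}{1-\varphi_j}
=g_j(s_j)-d_j .
\end{align*}
Summing over $j$ proves (i).

(ii) Since $a^*_j=\int q^*_j$, we have $\ip{t_j}{x^*}=\ip{q^*_j}{\varphi_j}$.
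The claim follows from $0\le q^*_j\le\chi_{o_j}$.

(iii) The function $1-\varphi_j$ equals $1$ on the sets that meet $S_{j-1}$, and their total weight is less than $1$.
On all other sets it lies between $0$ and $1-e^{-Q}$.
By Eq.~\eqref{eq:h}, $\|t_j\|^2\le1+1+2\Lambda_c(x)\le3$.
\end{proof}

We do not insist that every demand be met at every step.
Instead, we track the deficit of each group and combine the deficits in one potential:
\[
D^c_j=\sum_{l\le j}\big(d^c_l-\eps a^c_l-g^c_l(s_l)\big),\qquad
\Psi_j=\sum_{c\in A_j}e^{\lambda D^c_j},\qquad \Psi_0=m .
\]
The seed $s_j$ is a node of $V$ that minimizes $\Psi_j$.
If even this node raises the potential too much, we revise all plans together in the direction
\[
t_j=\sum_{c\in A_j}\beta^c_j\,t^c_j,\qquad
\beta^c_j=\lambda(1-\lambda\delta)\,e^{\lambda D^c_{j-1}-\lambda\eps a^c_j}.
\]
This direction is computed without knowledge of $O$.
The following lemma shows that the revision is valid as long as no single group has a large error.

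\begin{lemma}\label{lem:joint}
Let $x$ be admissible, let $\Psi_{j-1}\le2m$, and suppose that $|\ip{t^c_j}{x-x^*}|\le\delta$ for every $c\in A_j$.
If the minimizing seed gives $\Psi_j>\Psi_{j-1}+m/k$, then \textsc{Revise}$(t_j,m/k)$ is valid and has progress at least $1/(12\lambda^2k^2)$.
\end{lemma}
\begin{proof}
Fix $c\in A_j$, and write $\xi=\ip{t^c_j}{x-x^*}$ and $a=a^c_j$.
Lemma~\ref{lem:demand}(ii) gives
\[
d^c_j-g^c_j(o_j)\le\xi\le d^c_j\le a .
\]
From $\xi\le a$ and $a\ge0$ we get $|\xi|\le2a-\xi$, and hence $\xi^2\le\delta(2a-\xi)$.
Since $|\lambda\xi|\le1$ and $2\lambda\delta=\eps$,
\[
e^{\lambda\xi}\le1+\lambda\xi+\lambda^2\xi^2
\le1+\lambda\eps a+\lambda(1-\lambda\delta)\xi
\le e^{\lambda\eps a}+\lambda(1-\lambda\delta)\xi .
\]
If $o_j$ were chosen as the $j$-th seed, the term of group $c$ in $\Psi_j$ would therefore be at most
\[
e^{\lambda D^c_{j-1}-\lambda\eps a}\,e^{\lambda\xi}\le e^{\lambda D^c_{j-1}}+\beta^c_j\,\xi .
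\]
An inactive group never becomes active again, so $\sum_{c\in A_j}e^{\lambda D^c_{j-1}}\le\Psi_{j-1}$.
The minimizing seed does at least as well as $o_j$, and summing over $c\in A_j$ yields
\[
\Psi_j\le\Psi_{j-1}+\ip{t_j}{x-x^*}.
\]
Thus $\ip{t_j}{x-x^*}>m/k$, and the revision is valid.
By Lemma~\ref{lem:demand}(iii),
$\|t_j\|\le\sqrt3\sum_{c\in A_j}\beta^c_j\le\sqrt3\,\lambda\Psi_{j-1}\le2\sqrt3\,\lambda m$.
This gives the bound on the progress.
\end{proof}

The algorithm cannot recognize a large error, so it guesses when these occur.
A \emph{script} is a set of at most $M$ tuples $(r,j,c,b)$, with at most one tuple for each $r$.
Here $r\le Mk^2+1$ is a round, $j\le k$ is a step, $c$ is a group, and $b\in\{-1,1\}$ is a sign.
Algorithm~\ref{alg:main} follows one script, breaking all ties in a fixed order.

\begin{algorithm}[ht]
\small
\caption{Plan-and-Select}\label{alg:main}
\begin{algorithmic}[1]
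\Require Coverage instance, budget $k$, accuracy $\eps$, script $\Sigma$.
\Ensure A seed set of size at most $k$, or failure.
\State $x\gets$ the initial plan
\For{round $r=1,\dots,Mk^2+1$}
  \If{$\Lambda_c(x)>1/e+\eps$ for some $c$}
    \State \textsc{Revise}$(\nabla\Lambda_c(x),\Lambda_c(x)-1/e)$ and go to the next round \label{ln:inner}
  \EndIf
  \State $S_0\gets\varnothing$, $\Psi_0\gets m$
  \For{step $j=1,\dots,k$}
    \If{$(r,j,c,b)\in\Sigma$ for some $c$ and $b$}
      \State \textsc{Revise}$(b\,t^c_j,\delta)$ and go to the next round \label{ln:script}
    \EndIf
    \State choose $s_j\in V$ to minimize $\Psi_j$, and set $S_j\gets S_{j-1}\cup\{s_j\}$
    \If{$\Psi_j>\Psi_{j-1}+m/k$}
      \State \textsc{Revise}$(t_j,m/k)$ and go to the next round \label{ln:joint}
    \EndIf
  \EndFor
  \State \Return $S_k$
\EndFor
\State \Return failure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:script}
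Every set $S$ returned by Algorithm~\ref{alg:main} satisfies $f_c(S)\ge1-1/e-3\eps$ for all $c$.
If the instance is feasible, then the algorithm returns a set for at least one script.
All scripts can be tried in total time $(mk/\eps)^{O(M)}\cdot L$.
\end{theorem}
\begin{proof}
Suppose that a set is returned.
In that round the plan is admissible and $\Psi_k\le2m$.
A group outside $A_k$ has $f_c(S_k)\ge1$.
A group in $A_k$ has $D^c_k\le\ln(2m)/\lambda=\eps$.
Since $\sum_ja^c_j=1$, this means that $\sum_j(d^c_j-g^c_j(s_j))\le2\eps$.
Lemma~\ref{lem:demand}(i), whose proof does not use feasibility, gives the first claim.

Now let the instance be feasible.
We construct a script while the algorithm runs.
Whenever step $j$ of round $r$ begins and some active group $c$ has $|\ip{t^c_j}{x-x^*}|>\delta$, we add the tuple $(r,j,c,b)$ for one such group, where $b$ is the sign of this inner product.
Every revision in this run is valid:
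\begin{itemize}
\item Line~\ref{ln:inner} is valid with progress at least $\eps^2/k$, by Lemma~\ref{lem:overlap}.
\item Line~\ref{ln:script} is valid by construction, with progress at least $\delta^2/3$ by Lemma~\ref{lem:demand}(iii).
\item Line~\ref{ln:joint} is reached only if all active groups have error at most $\delta$ and the earlier steps of the round have kept $\Psi_{j-1}\le2m$.
By Lemma~\ref{lem:joint}, it is valid with progress at least $1/(12\lambda^2k^2)=\delta^2/(3\eps^2k^2)$.
\end{itemize}
By Lemma~\ref{lem:progress}, Line~\ref{ln:script} is executed at most $6m/\delta^2\le M$ times, so we have indeed constructed a script.
Every revision has progress at least $\delta^2/(3k^2)$, so there are at most $Mk^2$ revisions in total.
Hence one of the $Mk^2+1$ rounds ends without a revision and returns a set.
The algorithm is deterministic, so it repeats this run when the script is given in advance.

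There are at most $\big(2mk(Mk^2+1)+1\big)^M=(mk/\eps)^{O(M)}$ scripts.
At each step, the gains of all nodes for all groups are obtained from one scan of the RR sets.
A run therefore takes time $\mathrm{poly}(m,k,1/\eps)\cdot L$.
\end{proof}

\subsection{Large Budgets}\label{sec:large}

The number of scripts depends on $k$, so we use Algorithm~\ref{alg:main} only below the threshold
\[
k_0=m\lceil1/\delta\rceil/\eps=O\big(m\eps^{-3}\log(2m)\big).
\]
Above it, the ratio is already known~\citep{spaeh}.
We include a short deterministic version in order to obtain our time bound.
Its first stage is the preprocessing of \cite{udwani}.

\begin{lemma}\label{lem:large}
If the instance is feasible and $k\ge k_0$, then a set $S$ with $|S|\le k$ and $f_c(S)\ge1-1/e-2\eps$ for all $c$ can be found in time $O(L+kmn)$.
\end{lemma}
\begin{proof}
Start with the empty set.
As long as some node has marginal value above $\delta$ for a group with $f_c<1$, add that node.
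Each group causes at most $\lceil1/\delta\rceil$ additions, so the resulting set $S_0$ has at most $\eps k$ nodes.
Let $A=\{c:f_c(S_0)<1\}$.
By submodularity, all later marginal values for the groups in $A$ are at most $\delta$.

Let $k'=k-|S_0|$ and $\gamma=1-(1-\eps)/k$.
For $j=1,\dots,k'$, obtain $S_j$ from $S_{j-1}$ by adding a node that minimizes
\[
\Gamma_j=\sum_{c\in A}\exp\big(\lambda\gamma^{k'-j}(1-f_c(S_j))\big).
\]
We claim that $\Gamma_j\le\Gamma_{j-1}$.
Consider adding $o_i$ for a uniformly random $i\in\{1,\dots,k\}$.
Fix $c\in A$, and put $y=1-f_c(S_{j-1})$ and $\lambda'=\lambda\gamma^{k'-j}$.
The marginal value $g$ of the random node satisfies $0\le\lambda'g\le\eps/2$, and $\mathbb E[g]\ge y/k$ by submodularity.
Hence $e^{-\lambda'g}\le1-(1-\eps)\lambda'g$, and
\[
\mathbb E\big[e^{\lambda'(y-g)}\big]\le e^{\lambda'y}\,e^{-(1-\eps)\lambda'y/k}=e^{\lambda'\gamma y}.
\]
The right side is the term of $c$ in $\Gamma_{j-1}$, which proves the claim.
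It follows that $\Gamma_{k'}\le\Gamma_0\le m\exp(\lambda\gamma^{k'})$.
For every $c\in A$, we conclude that
\[
1-f_c(S_{k'})\le\gamma^{k'}+\frac{\ln m}{\lambda}\le e^{-(1-\eps)^2}+\eps\le1/e+2\eps .
\]
The table of all marginal values is maintained in total time $O(L+mn)$, because each RR set becomes covered only once.
Each addition takes one $O(mn)$ scan of this table.
\end{proof}

\begin{theorem}\label{thm:cover}
There is a deterministic algorithm that runs on any coverage instance in time
\[
2^{O(m\eps^{-4}\log^3(m/\eps))}\cdot L+O(kmn).
\]
If the instance is feasible for budget $k$, it returns a set $S$ with $|S|\le k$ and $f_c(S)\ge1-1/e-3\eps$ for all $c$.
\end{theorem}
\begin{proof}
For $k\ge k_0$, apply Lemma~\ref{lem:large}.
For $k<k_0$, apply Theorem~\ref{thm:script} and note that $\log(mk/\eps)=O(\log(m/\eps))$.
Neither time bound uses feasibility.
\end{proof}

\subsection{From RR Sets to Networks}\label{sec:network}

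It remains to find the scale of $\OPT$ and to divide the budget among the clusters.
Let $\alpha=1-1/e-3\eps$.
For $i=0,1,2,\dots$, we try the target $T_i=(1-\eps)^i$ as follows.

\begin{enumerate}
\item For every group, generate
\[
\theta_i=\Big\lceil\frac{3}{\eps^2T_i}\ln\big(4mn^{k+1}(i+1)^2\big)\Big\rceil
\]
independent RR sets, and give each the weight $1/((1-\eps)\theta_iT_i)$.
An RR set never leaves its cluster, so each cluster $K$ obtains a coverage instance on its own node set $V_K$.

\item Say that a budget $j\ge1$ \emph{succeeds} for $K$ if the algorithm of Theorem~\ref{thm:cover}, run with budget $j$, returns a set with $f_c\ge\alpha$ for all $c\in K$.
Budget $0$ is declared to fail.
If budget $k$ fails for some cluster, move to the next target.
Otherwise, bisect between a failing and a succeeding budget to find $j_K$ such that $j_K$ succeeds and $j_K-1$ fails.
This does not require success to be monotone in the budget.

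\item If $\sum_Kj_K\le k$, return the union of the sets found with the budgets $j_K$.
Otherwise, move to the next target.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $0<\eps\le1/2$.
For every network, triggering model, group structure and budget, the procedure above, run with accuracy $\eps/6$, has the following guarantee.
With probability at least $1-1/n$, it returns a set $S$ with $|S|\le k$ and
\[
\Phi(S)\ge(1-1/e-\eps)\,\OPT
\]
in time
\[
2^{O(w\eps^{-4}\log^3(w/\eps))}\cdot\kappa\,k\,(n+|E|)\log^3(n\kappa),
\]
where $w\le m$ is the largest number of groups in a cluster.
\end{theorem}
\begin{proof}
We analyze the procedure with accuracy $\eps\le1/10$ and prove the ratio $1-1/e-6\eps$.
For target $T_i$, let $\hat\ut_c(S)$ be the fraction of the RR sets of group $c$ that meet $S$.
Then $f_c=\hat\ut_c/((1-\eps)T_i)$.
By the Chernoff bound, for fixed $i$, $c$ and $S$, the inequality
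\begin{equation}\label{eq:sample}
|\hat\ut_c(S)-\ut_c(S)|\le\eps\max\{\ut_c(S),T_i\}
\end{equation}
fails with probability at most $2e^{-\eps^2\theta_iT_i/3}$.
There are at most $n^k$ nonempty sets of size at most $k$.
Thus Eq.~\eqref{eq:sample} holds for all $i$, all $c$ and all such $S$, except with probability $\sum_{i\ge0}1/(2n(i+1)^2)<1/n$.
Assume from now on that it does.

Let $S^*$ be optimal, and suppose that $T_i\le\OPT$.
Eq.~\eqref{eq:sample} gives $f_c(S^*)\ge1$ for all $c$.
The instance of cluster $K$ is therefore feasible for every budget of at least $|S^*\cap V_K|$, and all these budgets succeed.
Since $j_K-1$ fails, we have $j_K\le|S^*\cap V_K|$, and a set is returned.
Consequently, the procedure stops, and every target that it tries satisfies $T_i\ge(1-\eps)\OPT$.

Let $S$ be returned at target $T_i$.
Then $\hat\ut_c(S)\ge\alpha(1-\eps)T_i$ for all $c$.
Either $\ut_c(S)\ge T_i$, or Eq.~\eqref{eq:sample} gives $\ut_c(S)\ge\hat\ut_c(S)-\eps T_i\ge(\alpha-2\eps)T_i$.
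Hence
\[
\Phi(S)\ge(\alpha-2\eps)(1-\eps)\OPT\ge(1-1/e-6\eps)\OPT .
\]

We now bound the time.
A seed activates itself, so $\OPT\ge1/(n\kappa)$, and $O(\eps^{-1}\log(n\kappa))$ targets are tried.
By Eq.~\eqref{eq:sample} for singletons, the number of RR sets of group $c$ that contain a given node $v$ is at most
\[
2\theta_i\max\{\ut_c(\{v\}),T_i\}=O(\kappa\theta_iT_i)=O\big(\kappa k\eps^{-2}\log(n\kappa/\eps)\big).
\]
Each node occurs in the RR sets of at most $w$ groups.
For one target, both the sampling time and the total size of the coverage instances are thus
$O(w\kappa k\eps^{-2}(n+|E|)\log(n\kappa/\eps))$.
Each instance has at most $w$ groups and is solved $O(\log n)$ times.
Theorem~\ref{thm:cover} gives the stated bound.
\end{proof}

\section{Discussion on $m$, $\rho$ and $\kappa$}\label{sec:lower}

The ratio in Theorem~\ref{thm:main} cannot be improved, whatever dependence on $m$ is allowed, because exceeding $1-1/e$ by a constant is NP-hard for one group~\citep{feige,kempe}.
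We now examine the two factors by which our running time exceeds that of IMM.

\cite{rui} assume $k>m$, and they expect their guarantee for disconnected groups to be approached as $\rho\to0$.
The next proposition shows that these two conditions do not suffice in the worst case.
It pads the covering reduction of \cite{krause}.

\begin{proposition}
Under the Exponential Time Hypothesis, no algorithm achieves the ratio $0.6$ in time $2^{o(m)}n^{O(1)}$.
This holds even for IC instances with $k>m$, $\kappa\le2$ and $\rho=O(n^{-1/2})$.
It extends to randomized algorithms under the randomized form of the hypothesis.
\end{proposition}
\begin{proof}
Take a simple graph with $N$ vertices, $\ell$ edges and no isolated vertex, together with an integer $1\le b\le N$.
Under the hypothesis, the existence of a vertex cover of size at most $b$ cannot be decided in time $2^{o(\ell)}$~\citep{ipz}.
We build a network in which every edge is live with probability $1$.

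The first group contains a node $y_v$ for each vertex $v$, and $9N^2$ further nodes that each receive an edge from every $y_v$.
For each edge $uv$ of the graph, there is a group with a single node, which receives edges from $y_u$ and $y_v$.
Finally, there are $\ell+1$ groups of two isolated nodes each.
Thus $m=2\ell+2$, and we set $k=m+b$.
One seed per group achieves $\Phi\ge1/2$, so $\kappa\le2$.
Also, $n=\Theta(N^2)$ and $\rho\le2\ell/(9N^3)=O(1/N)$.

If a vertex cover of size at most $b$ exists, then seeding it together with all isolated nodes gives $\Phi\ge0.9$.
A $0.6$ approximation then has $\Phi>1/2$.
Conversely, a seed set with $\Phi>1/2$ contains all $2\ell+2$ isolated nodes, and its at most $b$ other seeds reach every single-node group.
Replacing each seed in such a group by an endpoint of the corresponding edge yields a vertex cover of size at most $b$.
Since $\Phi$ can be evaluated exactly in this network, a $0.6$ approximation decides the vertex cover instance.
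\end{proof}

The factor $\kappa$ is the cost of observing rare cascades.

\begin{proposition}
Consider algorithms that know the graph and the groups but observe the diffusion only by drawing triggering sets.
There is a family of IC instances with $m=3$, $k=4$ and $\kappa=\Theta(n)$ on which any such algorithm needs $\Omega(\kappa(n+|E|))$ draws to achieve the ratio $0.6$ with probability $1/2$.
\end{proposition}
\begin{proof}
Take three groups of $N\ge8$ nodes each.
The first consists of isolated nodes, and the second consists of $y_1,\dots,y_N$.
The third is a directed cycle $z_1,\dots,z_N$ whose edges are always live.
Add the edges $(y_i,z_i)$.
For one uniformly random index $i^*$, this edge is live with probability $2/N$, and for all other indices it is never live.
Then $\OPT=2/N$ and $\kappa=N/2$.
A $0.6$ approximation must place two seeds in each of the first two groups, and one of them must be $y_{i^*}$.

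Couple an algorithm that makes at most $X$ draws with its run on the network in which no edge $(y_i,z_i)$ is ever live.
The latter run is independent of $i^*$.
In expectation it makes at most $X/N$ draws at $z_{i^*}$, so the two runs differ with probability at most $2X/N^2$.
Its output is a $0.6$ approximation for the true instance with probability at most $2/N$.
Hence $2X/N^2+2/N\ge1/2$, which gives $X\ge N^2/8$.
\end{proof}

\section{Conclusion}

We have shown that maximin FIM admits the optimal ratio $1-1/e-\eps$ for every budget and every group structure, in a running time where neither $m$ nor $\eps$ appears in the exponent of the network size.
The algorithm alternates between planning within groups and selection across groups, and the amount of information that it guesses about the optimum does not depend on the network.

The result is theoretical.
The number of scripts is far too large for exhaustive search in practice, and we report no experiments.
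The proof also uses that group utilities are coverage functions, and it makes no claim about general submodular objectives.
It remains open whether the dependence on $m$ can be reduced to $2^{O(m)}$ for fixed $\eps$.

\end{document}
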